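\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{On Compressed Representations With Perfect Demographic Parity:
A Short Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we give a short proof of the bounds of Zamani,
Rodr\'iguez-G\'alvez, and Skoglund on the information $I(Y;T)$ that a
representation $Y$ of some data $X$ can carry about a task $T$, when $Y$ is
independent of a sensitive attribute $S$ and $I(X;Y)\le r$. The original proof
builds three representations from four uses of the Functional Representation
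Lemma and its strong and conditional versions. We show that one representation
attains all the lower bounds: erase the data at random, and represent the task
independently of $S$ and of what is left of the data. The single representation
lemma that this requires is proved from scratch, by two elementary integrals and
two uses of Jensen's inequality. The argument improves two of the bounds by at
least two bits, and it solves the second problem of the same paper at every rate.
\end{abstract}

\section{Introduction}
In this paper, we revisit a setting in which an agent holds data $X$ that bears on
a task $T$, and both are correlated with a sensitive attribute $S$. For example,
$X$ may be a medical file, $T$ the need for a treatment, and $S$ the ethnicity of
the patient. The agent releases a representation $Y$ in place of the data. The
requirement $I(Y;S)=0$ is called \emph{perfect demographic parity} when the
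concern is fairness, and \emph{perfect privacy} when $S$ is a secret.

Zamani, Rodr\'iguez-G\'alvez, and Skoglund~\cite{source} posed two design
problems under this requirement:
\begin{enumerate}
\item Make $I(Y;T)$ as large as possible at an encoding rate $I(X;Y)\le r$; see
\eqref{eq:p1}.
\item Make $I(Y;T|S)$ as large as possible while the irrelevant information
satisfies $I(X;Y|S,T)\le r$; see \eqref{eq:p2}.
\end{enumerate}
Their main theorem bounds the value of the first problem. Our purpose is to
simplify its proof, including the part that \cite{source} imports from elsewhere.

\subsection{Prior work on fair and private mechanisms}
Fair representations go back to Zemel et al.~\cite{zemel}, and the second problem
derives from the Conditional Fairness Bottleneck of~\cite{cfb}. Perfect privacy is
studied in~\cite{rassouli}, and privacy under a rate constraint
in~\cite{sreekumar}. In~\cite{shkel}, private mechanisms are built from the
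\emph{Functional Representation Lemma} (FRL): for any pair $(W,T)$, the variable
$T$ is a function of $W$ and of some $F$ independent of $W$. In~\cite{zos}, a
prescribed leakage is allowed by adding a randomized response to $F$.

In~\cite{source}, this randomization is used to erase the output of one functional
representation, and a second one is built on top of the result.
In~\cite{bounded}, the same argument is run with a sharper representation lemma
and extended to $I(Y;S)\le\epsilon$. We know of no other proof of the theorem.

\subsection{Prior work on functional representations}
The substantial ingredient of these proofs is the \emph{Strong} FRL (SFRL) of Li
and El Gamal~\cite{sfrl}, which follows earlier work in~\cite{harsha,bg}. It adds
the guarantee $H(T|F)\le I+\log(I+1)+4$, where $I=I(W;T)$. In~\cite{sfrl}, $T$ is
the winner of a race between exponential variables, or between the points of a
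Poisson process. One bounds the expected logarithm of the winner's index and then
the entropy of that index. This analysis is refined
in~\cite{pml,pointwise,layered}; see also the exposition~\cite{yehudayoff}.

Recent proofs avoid estimating the index. In~\cite{ringtoss}, this is done for
rejection sampling. For the Poisson race, Li~\cite{optimal} uses the Mecke
equation, while Flamich, Hill, Alajaji, and Linder~\cite{functional} give each
point a weight and control the total weight by Campbell's formula. Both papers
reach a differential entropy, which a separate argument compares with $I$. They
are the closest works to our proof of Lemma~\ref{lem}.

\subsection{Contributions}
We simplify both layers of the proof. First, we apply the erasure of
\cite{zos,source} to the variable that is \emph{protected}, instead of the one that
is released. One functional representation then gives every lower bound. Second, we
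bound the entropy of this representation directly, with no point process, index,
or differential entropy. Section~\ref{sec:compare} says which ideas in that step
are borrowed. The whole proof is in Appendix~A and assumes only the basic
properties of entropy and mutual information.

\section{System Model and Problem Formulation}
Let $(S,X,T)\sim P_{S,X,T}$ take values in finite alphabets $\mathcal S$,
$\mathcal X$, and $\mathcal T$. A mechanism is a kernel $P_{Y|S,X,T}$ with a
discrete output $Y$. As in~\cite{source}, it may look at all three variables.
Logarithms are in base two.

\subsubsection{Problem 1}
The best utility at encoding rate $r\ge0$ is
\begin{equation}
g^r(P_{S,X,T})=\sup_{\substack{P_{Y|S,X,T}:\ I(Y;S)=0,\\ I(X;Y)\le r}} I(Y;T).
\label{eq:p1}
\end{equation}

\subsubsection{Problem 2}
Its conditional counterpart is
\begin{equation}
g_c^r(P_{S,X,T})=\sup_{\substack{P_{Y|S,X,T}:\ I(Y;S)=0,\\ I(X;Y|S,T)\le r}}
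I(Y;T|S).
\label{eq:p2}
\end{equation}

\begin{remark}
\label{rem:countable}
Theorems~\ref{th:1} and~\ref{th:2} also hold for countable alphabets with
$H(S,X,T)<\infty$. The extra limiting step is given at the end of Appendix~A.
\end{remark}

\section{Main Results}
In this section, we derive the bounds on \eqref{eq:p1} and the value of
\eqref{eq:p2}. Both rest on the following form of the SFRL, which is proved in
Appendix~A.

\begin{lemma}
\label{lem}
Let $(W,T)$ have finite alphabets, and let $I=I(W;T)$. There is a kernel
$P_{F|W,T}$ whose output is a function $F:\mathcal W\to\mathcal T$, such that $F$
is independent of $W$, $T=F(W)$, and
\begin{equation*}
H(T|F)\le I+\log(I+1)+2 .
\end{equation*}
\end{lemma}

\subsection{Bounds for Problem 1}
We abbreviate $J=I(X,S;T)$.

\begin{theorem}[{\cite[Theorem 1]{source}}]
\label{th:1}
If $0\le r\le H(X|S)$ and $\alpha=r/H(X|S)$, then
\begin{equation*}
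\max\{L_1^r,L_2,L_3^r\}\le g^r(P_{S,X,T})\le H(T|S),
\end{equation*}
where
\begin{align*}
L_1^r&=H(T|X,S)+r-H(X,S|T),\\
L_2&=H(T|X,S)-\log(J+1)-4,\\
L_3^r&=H(T|X,S)+r-\alpha H(X,S|T)-4\\
&\quad-\log\big((1-\alpha)J+\alpha\min\{H(T),H(X,S)\}+1\big).
\end{align*}
If $H(X|S)\le r<H(X)$, then
\begin{equation*}
\max\{{L'}_1^r,L_2\}\le g^r(P_{S,X,T})\le H(T|S),
\end{equation*}
where ${L'}_1^r=H(T|S)-H(S|T)=H(T)-H(S)$.
\end{theorem}

When $r=H(X|S)=0$, any $\alpha\in[0,1]$ may be used in the first regime. In the
second regime we set $\alpha=1$.

\begin{proof}[Sketch of proof]
Appendix~A contains every step. Toss a coin $B$ that erases $X$ with probability
$\alpha$, and let $W$ consist of $S$ and the possibly erased $X$. Apply
Lemma~\ref{lem} to $(W,T)$ and release $Y=(B,F)$. Since $F$ is independent of $W$,
it can reveal no more about a variable than $W$ leaves undetermined. This amount
is $0$ for $S$ and $\alpha H(X|S)\le r$ for $X$, so $Y$ is feasible. The inequality
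$H(T|Y)\le H(W|B)$ gives $L_1^r$ and ${L'}_1^r$. The inequality
$H(T|Y)\le H(T|F)$ gives $L_2$ and $L_3^r$.
\end{proof}

The proof yields slightly more than the theorem asks; see \eqref{eq:second} and
\eqref{eq:identity}.

\begin{corollary}
In both regimes,
\begin{equation*}
g^r(P_{S,X,T})\ge L_2+\alpha I(X;T|S)+2 .
\end{equation*}
In the first regime, the right side is at least $L_3^r+\alpha H(S|T)+2$.
\end{corollary}

\begin{remark}
Any other version of the SFRL can take the place of Lemma~\ref{lem}. If it gives
$H(T|F)\le I+\delta(I)$ with $\delta$ nondecreasing, then \eqref{eq:second} holds
with $\delta(J)$ in place of $\log(J+1)+2$. The lower bounds of
\cite[Theorem~1]{bounded} follow in this way from the version used there.
\end{remark}

\subsubsection{Comparison and Discussion}
\label{sec:compare}
The proof in~\cite{source} uses a different representation for each of $L_1^r$,
$L_2$, and $L_3^r$. It calls the FRL twice, the SFRL once, and the conditional SFRL
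once, and it estimates a four-term expansion of $I(Y;T)$ in each case. The present
proof has one representation and one unconditional use of Lemma~\ref{lem}. It
needs neither a representation of $X$ nor that expansion. This saving does not
depend on how the lemma is proved.

The inequality in Lemma~\ref{lem} is not new: it is implied by the bound
$I+\log(I+2)+1$ of \cite[Theorem~8]{optimal}. Several ideas in its proof are also
known. The exponential race, and its reduction to a random function, come
from~\cite{sfrl}. Estimate \eqref{eq:time} is the analogue, for the winner's
exponential variable, of the index bound $\E\log K\le I+1$ in~\cite{pointwise}.
Random weights whose sum has mean one are used in \cite[Theorem~5]{functional}.
Comparison with a power law appears in~\cite{sfrl} for the index and in
\cite[Theorem~3]{optimal} for a density.

The shortcut is to take the power law itself as the weight. Relative to the index
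proofs, this removes the need to order the competitors and count those ahead of
the winner. Relative to \cite{optimal,functional}, it removes the intermediate
information measure and its conversion to $I$. The Poisson process identities are
replaced by the fact that an exponential density never exceeds its rate. Those two
papers obtain more in return, namely general alphabets and sharper bounds, but
Theorem~\ref{th:1} requires neither.

\subsection{Bounds for Problem 2}
In \cite[Theorem~2]{source}, the value $H(T|S)$ is established for
$r\ge H(X|S,T)$, and a smaller lower bound is given for
$\log(I(X;T|S)+1)+4\le r<H(X|S,T)$. The mechanism used there for large $r$ works
at every rate, provided that it is not shown $X$.

\begin{theorem}
\label{th:2}
For all $r\ge0$, $g_c^r(P_{S,X,T})=H(T|S)$.
\end{theorem}

\begin{proof}
Every $Y$ satisfies $I(Y;T|S)\le H(T|S)$. Apply Lemma~\ref{lem} with $W=S$, and
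draw $Y=F$ from $P_{F|S,T}$, conditionally independently of $X$ given $(S,T)$.
Then $I(Y;S)=I(X;Y|S,T)=0$, and $T=F(S)$ gives $I(Y;T|S)=H(T|S)$.
\end{proof}

\section{Conclusion}
Independence from a single variable, made of the sensitive attribute and an erased
copy of the data, enforces both perfect demographic parity and the rate
constraint. One exponential race then attains all the lower bounds of
\cite[Theorem~1]{source}, and two uses of Jensen's inequality suffice to analyze
it. The same race, run with the sensitive attribute alone, is optimal for
Problem~2.

\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem}]
Discard the symbols of probability zero, and put $\rho(w,t)=p(t|w)/p(t)$, so that
$I=\E\log\rho(W,T)$. Independently of $W$, draw independent exponential variables
$Z=(Z_t)_{t\in\mathcal T}$, where $Z_t$ has rate $p(t)$. Define
\begin{equation*}
F(w)=\argmin_{t:\,p(t|w)>0}\ \frac{Z_t}{\rho(w,t)},
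\end{equation*}
and let $M_w$ be the minimum. For fixed $w$, the competing ratios are independent
exponentials whose rates $p(t|w)$ sum to one. Hence, for $m\ge0$,
\begin{equation}
\Pr(F(w)=t,\,M_w>m)=\!\int_m^\infty\!\! p(t|w)e^{-x}dx=p(t|w)e^{-m}.
\label{eq:race}
\end{equation}
Thus $(W,F(W))$ has law $P_{W,T}$. We may therefore take $T=F(W)$, and the
resulting joint law defines $P_{F|W,T}$. By construction, $F$ is independent
of~$W$.

By \eqref{eq:race}, $Z_T/\rho(W,T)=M_W$ has mean one. Also
$\E[1/\rho(W,T)]\le\sum_{w,t}p(w)p(t)=1$. Jensen's inequality gives
\begin{equation}
\E\log(1+Z_T)=I+\E\log\frac{1+Z_T}{\rho(W,T)}\le I+1 .
\label{eq:time}
\end{equation}

Let $a=1/(I+1)$ and $f(z)=a(1+z)^{-1-a}$, so that $\int_0^\infty f(z)\,dz=1$. The
density of $Z_t$ is at most $p(t)$, so $\E f(Z_t)\le p(t)$. Let
$\pi_t=\sum_{w:F(w)=t}p(w)$. Since $W$ is independent of $Z$, this equals both
$\Pr(T=t\,|\,Z)$ and $\Pr(T=t\,|\,F)$. Conditioning on $Z$,
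\begin{equation*}
\E\,\frac{f(Z_T)}{\pi_T}=\E\sum_{t:\,\pi_t>0}f(Z_t)\le\sum_t p(t)=1 .
\end{equation*}
By Jensen's inequality again, $\E\log(f(Z_T)/\pi_T)\le0$. Together with
\eqref{eq:time}, this gives
\begin{align*}
H(T|F)=\E\log\frac1{\pi_T}
&\le\log\frac1a+(1+a)\,\E\log(1+Z_T)\\
&\le\log(I+1)+I+2. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
For the upper bound, $I(Y;S)=0$ implies
\begin{equation*}
I(Y;T)\le I(Y;S,T)=I(Y;T|S)\le H(T|S).
\end{equation*}

For the lower bounds, let $B\sim\mathrm{Bernoulli}(\alpha)$ be independent of
$(S,X,T)$, fix a symbol $*\notin\mathcal X$, and put
\begin{equation*}
W=\begin{cases}(S,*),& B=1,\\ (S,X),& B=0.\end{cases}
\end{equation*}
Draw $F$ from the kernel of Lemma~\ref{lem} for $(W,T)$, and let $Y=(B,F)$.

We first check the constraints. For $V=S$ and for $V=X$,
\begin{align*}
I(V;Y)\overset{(a)}{=}I(V;F|B)&\overset{(b)}{\le}I(V,W;F)\\
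&\overset{(c)}{=}I(V;F|W)\le H(V|W),
\end{align*}
where (a) holds because $B$ is independent of $V$, (b) because $B$ is a function of
$W$, and (c) because $F$ is independent of $W$. Since $H(S|W)=0$ and
$H(X|W)=\alpha H(X|S)\le r$, the representation $Y$ is feasible.

Next, $T=F(W)$ gives
\begin{equation*}
H(T|Y)\le H(W|Y)\le H(W|B)=H(X,S)-\alpha H(X|S),
\end{equation*}
and therefore
\begin{equation*}
I(Y;T)\ge H(T)-H(X,S)+\alpha H(X|S).
\end{equation*}
The right side equals $L_1^r$ in the first regime, where $\alpha H(X|S)=r$, and
${L'}_1^r$ in the second, where $\alpha=1$.

Finally,
\begin{align*}
H(T|W)&=\alpha H(T|S)+(1-\alpha)H(T|X,S)\\
&=H(T|X,S)+\alpha I(X;T|S),
\end{align*}
and in particular $I(W;T)\le J$. By $I(Y;T)\ge I(F;T)$ and Lemma~\ref{lem},
\begin{align}
I(Y;T)&\ge H(T|W)-\log(I(W;T)+1)-2\nonumber\\
&\ge H(T|X,S)+\alpha I(X;T|S)-\log(J+1)-2.
\label{eq:second}
\end{align}
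This exceeds $L_2$ in both regimes. In the first regime it also exceeds $L_3^r$,
because $J\le\min\{H(T),H(X,S)\}$ and
\begin{equation}
\alpha I(X;T|S)=r-\alpha H(X,S|T)+\alpha H(S|T).
\label{eq:identity}
\end{equation}
This proves all the bounds.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:countable}]
The computations above hold unchanged for countable alphabets of finite entropy.
In particular, the minimum defining $F(w)$ is almost surely attained at a unique
$t$, since the probabilities in \eqref{eq:race} sum to one at $m=0$. The only
difference is that $F$ need not be discrete. Enumerate $\mathcal W$ as
$w_1,w_2,\dots$ and put $Y_n=(B,F(w_1),\dots,F(w_n))$. Each $Y_n$ is discrete, and
it is feasible because it is a function of $Y$. The $\sigma$-fields of the $Y_n$
increase to that of $Y$, so $I(Y_n;T)\to I(Y;T)$ by the continuity of mutual
information along increasing $\sigma$-fields. The supremum \eqref{eq:p1} therefore
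obeys the same bounds. For Theorem~\ref{th:2}, truncate $F$ in the same way and use
$I(Y_n;T|S)=I(Y_n;S,T)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{source}
A.~Zamani, B.~Rodr\'iguez-G\'alvez, and M.~Skoglund, ``On information theoretic
fairness: Compressed representations with perfect demographic parity,''
arXiv:2408.13168, 2024.

\bibitem{zemel}
R.~Zemel, Y.~Wu, K.~Swersky, T.~Pitassi, and C.~Dwork, ``Learning fair
representations,'' in \emph{Proc. ICML}, 2013, pp.~325--333.

\bibitem{cfb}
B.~Rodr\'iguez-G\'alvez, R.~Thobaben, and M.~Skoglund, ``A variational approach to
privacy and fairness,'' in \emph{Proc. IEEE ITW}, 2021.

\bibitem{rassouli}
B.~Rassouli and D.~G\"und\"uz, ``On perfect privacy,'' \emph{IEEE J. Sel. Areas
Inf. Theory}, vol.~2, no.~1, pp.~177--191, 2021.

\bibitem{sreekumar}
S.~Sreekumar and D.~G\"und\"uz, ``Optimal privacy-utility trade-off under a rate
constraint,'' in \emph{Proc. IEEE ISIT}, 2019, pp.~2159--2163.

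\bibitem{shkel}
Y.~Y. Shkel, R.~S. Blum, and H.~V. Poor, ``Secrecy by design with applications to
privacy and compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~2,
pp.~824--843, 2021.

\bibitem{zos}
A.~Zamani, T.~J. Oechtering, and M.~Skoglund, ``On the privacy-utility trade-off
with and without direct access to the private data,'' \emph{IEEE Trans. Inf.
Theory}, vol.~70, no.~3, pp.~2177--2200, 2024.

\bibitem{bounded}
A.~Zamani, A.~Changizi, R.~Thobaben, and M.~Skoglund, ``Information-theoretic
fairness with a bounded statistical parity constraint,'' arXiv:2508.12847, 2025.

\bibitem{sfrl}
C.~T. Li and A.~El Gamal, ``Strong functional representation lemma and
applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64,
no.~11, pp.~6967--6978, 2018.

\bibitem{harsha}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication
complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1,
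pp.~438--449, 2010.

\bibitem{bg}
M.~Braverman and A.~Garg, ``Public vs private coin in bounded-round information,''
in \emph{Proc. ICALP}, 2014, pp.~502--513.

\bibitem{pml}
C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via
the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5,
pp.~2624--2651, 2021.

\bibitem{pointwise}
C.~T. Li, ``Pointwise redundancy in one-shot lossy compression via Poisson
functional representation,'' arXiv:2401.14805, 2024.

\bibitem{layered}
C.~T. Li, ``Discrete layered entropy, conditional compression and a tighter strong
functional representation lemma,'' arXiv:2501.13736, 2025.

\bibitem{yehudayoff}
A.~Yehudayoff, ``A note on shifting distributions via Poisson races,''
arXiv:2608.26996, 2026.

\bibitem{ringtoss}
S.~Hill, F.~Alajaji, T.~Linder, and G.~Flamich, ``Rejection sampling is optimal
for relative entropy coding,'' arXiv:2604.23076, 2026.

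\bibitem{optimal}
C.~T. Li, ``The optimal constant for one-shot channel simulation and strong
functional representation lemma,'' arXiv:2611.13397, 2026.

\bibitem{functional}
G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder, ``Functional information, optimal
channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.

\end{thebibliography}
\end{document}
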